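# A Conservation Law for Deadline-Constrained Random Access with Multiple-Packet Reception and an Unknown Number of Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $N$ anonymous users, each of which must deliver a packet within a common frame of $D$ slots. The channel decodes up to $M$ simultaneous packets. The users have no feedback and do not listen, but may repeat their packets according to an arbitrary random pattern. Let $e^{-E_N}$ be the packet loss probability. We prove that every such protocol obeys $\sum_{N>M}E_N\le\frac{\pi^2}{6}M^2D$. The constant is best possible for $M=1$, and within a factor $\pi^2/3$ of best possible for every $M$.

This law determines the cost of not knowing $N$. If $N$ is only known to lie in $[N_1,N_2]$, where $N_2\le D$ and $N_2/N_1\to\infty$, the best guaranteed value of $NE_N/D$ is of order $M^2/\ln(N_2/N_1)$. We find its exact constant for $M=1$, and for every fixed $M$ when $N_1\ge\sqrt D$. A second law covers successive interference cancellation. It shows that the best exponent with cancellation is of order $MD/\ln(N/M)$ for $2M\le N\le MD/840$, even if $N$ is known. Finally, for large $N$ and $D/N$, sensing idle slots removes the cost of not knowing $N$.

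## 1 Introduction

### 1.1 Motivation

Short packets with strict deadlines are often sent without acknowledgements. Zhang, Lo, Shu and Li [1] studied this setting on a channel with multiple-packet reception (MPR) capability $M$. They found the ALOHA transmission probability that maximizes the successful delivery probability (SDP) within a deadline $D$. Since this optimum depends on the number of users $N$, they also proposed an algorithm that estimates $N$ by listening to the channel.

Their scheme sends each packet once. With transmission probability $\tau$, its loss probability is at least $\max\{(1-\tau)^D,\tau^M\}\ge(2D)^{-M}$. Repetition tuned to $N$ makes the loss exponentially small in $D/N$.

Once repetition is allowed, it is no longer clear that estimating $N$ is necessary. The transmissions of a user may be correlated in any way across the frame, and a well-designed family of patterns might serve all populations at once. We show that no such family exists, and we quantify the resulting trade-off.

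### 1.2 Contribution

Write $E_N=-\ln(1-\mathrm{SDP})$ and
$$\zeta_M:=\int_0^\infty-\ln\mathbb P(\mathrm{Poi}(\lambda)\ge M)\,d\lambda .$$
Then $\zeta_1=\pi^2/6$. The first three results below concern anonymous, frame-aligned users that neither listen nor receive feedback.

- **Conservation law.** For all $M$ and $D$, every protocol satisfies $\sum_{N>M}E_N\le\frac{\pi^2}{6}M^2D$ (Theorem 3).
- **Unknown $N$.** Over a range $N_1\le N\le N_2\le D$ with $N_2/N_1\to\infty$, the best guaranteed value of $NE_N/D$ is $(\zeta_M+o(1))/\ln(N_2/N_1)$, provided that $M=1$ or $N_1\ge\sqrt D$. In the other cases we determine it within a factor $\pi^2/3$ (Theorem 6). For $N\gg\sqrt D$, simple block protocols attain the whole trade-off up to lower-order terms (Theorem 5).
- **Cancellation.** We prove a second law for receivers with successive interference cancellation (SIC) (Theorem 7). With or without SIC, we find up to absolute constants the shortest deadline that meets prescribed loss targets on dyadic ranges of $N$ (Theorem 8).
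- **Listening.** If users can detect idle slots, a single scheme attains the exponent of blocks tuned to $N$, for all large $N$ and $D/N$ (Theorem 10).

### 1.3 Related work

Repetition in ALOHA goes back to Choudhury and Rappaport [2]. Its combination with SIC was optimized by Liva [3]. Preassigned patterns for users with identities are studied in [4], [5].

For $M=1$ and known $N$, our loss probability is the chance that a random set is covered by $N-1$ independent copies. Alon, Gilboa and Gueron [6] asked for its minimum. Hunter, Milojević, Sudakov and Tomon [7] determined the order $D/N$ of the best exponent, and this is the earlier converse closest to ours. See [8] for the related almost disjunctive codes. These results treat one $N$ at a time. They do not exclude a single protocol that is order-optimal for every $N$.

The idea that a slot helps only populations of one order of magnitude is familiar from lower bounds for radio networks [9], [10]. Those bounds concern the occurrence of a lone transmission. Our telescoping entropy argument is similar in spirit to the area theorems of coding theory [11]. The use of Harris's inequality in Lemma 4 follows converses in group testing, such as [12]. The multiscale construction for SIC follows Komlós and Greenberg [13], and for $M=1$ it is close to the stacked lookup tables of [14].

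Section 2 gives the model and Section 3 proves the conservation law. Section 4 optimizes protocols for unknown $N$. Section 5 treats SIC and the shortest deadline, Section 6 treats listening, and Section 7 concludes.

## 2 System Model

We make the following assumptions.

1. There are $N>M\ge1$ users. Each has one packet at the start of a common frame of $D$ slots, and the packet expires at the end of the frame.
2. A transmission is received if and only if at most $M-1$ other users transmit in the same slot.
3. A *protocol* is a probability distribution $\mu$ on the subsets of $\{1,\dots,D\}$. Each user independently draws a *pattern* $S\sim\mu$ and sends a copy of its packet in every slot of $S$.
4. A packet is lost if none of its copies is received.

The loss probability of a tagged user is $e^{-E_N}$. The exponent $E_N$ is non-increasing in $N$. It is finite because $M$ other users may draw the tagged user's pattern. Exponents add when protocols are run independently on disjoint sets of slots.

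Put $p_j:=\mathbb P(j\in S)$ and $q_j:=1-p_j$. Entropy $H$, binary entropy $h$ and mutual information $I$ are measured in nats.

Let $g_M(\lambda):=-\ln\mathbb P(\mathrm{Poi}(\lambda)\ge M)$, and write $g=g_M$. This function is decreasing. Splitting a Poisson variable into $M$ independent equal parts gives
$$g(\lambda)\le Mg_1(\lambda/M)\le M\ln(1+M/\lambda).\tag{1}$$
In particular, $g$ decays exponentially. Since $g_1(\lambda)=\sum_{k\ge1}e^{-k\lambda}/k$, we have $\zeta_1=\pi^2/6$. Chernoff's bound gives $g(\lambda)\ge\lambda-M+M\ln(M/\lambda)$ for $\lambda\le M$. Integrating this bound and the first inequality of (1), we obtain
$$M^2/2\le\zeta_M\le\pi^2M^2/6.\tag{2}$$

A *block* of length $L$ is a set of $L$ slots from which each user picks exactly one, uniformly at random. A *block protocol* consists of disjoint blocks used independently. A Bernoulli variable of mean $1/L$ is stochastically smaller than $\mathrm{Poi}(1/(L-1))$. Hence a block of length $L\ge2$ adds to $E_N$ the amount
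$$-\ln\mathbb P\big(\mathrm{Bin}(N-1,1/L)\ge M\big)\ \ge\ g\Big(\frac N{L-1}\Big).\tag{3}$$

Let $\kappa_M:=\max_\lambda\lambda g(\lambda)$, attained at $\lambda^*$. If $N$ is known, blocks of length about $N/\lambda^*$ give $E_N\ge(\kappa_M-o(1))D/N$ as $N$ and $D/N$ grow.

## 3 The Conservation Law

Let $S_0,S_1,\dots$ be independent patterns. Let $U_n:=S_1\cup\dots\cup S_n$, with $U_0=\emptyset$. For $n\ge1$ define
$$f_n(x):=\mathbb P(x\subseteq U_n),\qquad F_n:=-\mathbb E\ln f_n(S_0).$$
We first bound $F_n$ by an entropy increment plus a term that depends only on the $p_j$.

**Lemma 1.** *For every protocol and every $n\ge1$,*
$$F_n\le H(U_n)-H(U_{n-1})+\sum_{j=1}^Dp_j\,h(q_j^{\,n-1}).$$

*Proof.* Given $S_n=x$, the event $\{x\subseteq U_n\}$ is certain. Its unconditional probability is $f_n(x)$. So the relative entropy of the conditional law of $U_n$ with respect to its unconditional law is at least $-\ln f_n(x)$. Averaging over $x$ gives
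$$F_n\le I(S_n;U_n)=H(U_n)-H(U_n\mid S_n).\tag{4}$$

The set $U_{n-1}$ is independent of $S_n$. It is the union of $U_{n-1}\setminus S_n=U_n\setminus S_n$ and $U_{n-1}\cap S_n$. Therefore
$$H(U_{n-1})=H(U_{n-1}\mid S_n)\le H(U_n\mid S_n)+H(U_{n-1}\cap S_n\mid S_n).\tag{5}$$

Given $S_n=x$, the set $U_{n-1}\cap S_n$ is described by one indicator for each $j\in x$. That indicator has entropy $h(q_j^{\,n-1})$. Thus the last term of (5) is at most $\sum_jp_jh(q_j^{\,n-1})$. Combining (4) and (5) proves the lemma. ∎

**Lemma 2.** *For every $q\in[0,1]$,*
$$(1-q)\sum_{n\ge1}h(q^n)\le\frac{\pi^2}6,\qquad\sum_{n\ge1}\frac{h(q^n)}n\le1+\frac{\pi^2}6 .$$

*Proof.* Both sums vanish if $q\in\{0,1\}$, so let $0<q<1$. By concavity, $h(x)/x$ is decreasing. Hence
$$(1-q)h(q^n)=(q^n-q^{n+1})\frac{h(q^n)}{q^n}\le\int_{q^{n+1}}^{q^n}\frac{h(x)}x\,dx .$$
The first claim follows from
$$\int_0^1\frac{h(x)}x\,dx=\int_0^1\Big(-\ln x+\ln(1-x)-\frac{\ln(1-x)}x\Big)dx=\frac{\pi^2}6 .$$

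For the second claim, note that
$$\frac{h(e^{-\lambda})}\lambda=e^{-\lambda}+\frac{1-e^{-\lambda}}\lambda\,g_1(\lambda)\le e^{-\lambda}+g_1(\lambda)=:\phi(\lambda),$$
and that $\phi$ is decreasing. With $q=e^{-t}$, the sum is at most $t\sum_{n\ge1}\phi(tn)\le\int_0^\infty\phi=1+\pi^2/6$. ∎

We can now prove the main result.

**Theorem 3.** *For all $M\ge1$ and $D\ge1$, every protocol satisfies*
$$\sum_{N=M+1}^\infty E_N\le\frac{\pi^2}6M^2D.\tag{6}$$
*For fixed $M$ and $D\to\infty$, there are protocols whose sum is at least $(\zeta_M-o(1))D$. Thus the constant is optimal for $M=1$, and within a factor $\pi^2/3$ of optimal for every $M$.*

*Proof.* We have $H(U_0)=0$ and $H(U_n)\le\sum_jh(q_j^n)\to0$. The entropy increments therefore cancel when Lemma 1 is summed over $n$. Lemma 2 then gives
$$\sum_{n\ge1}F_n\le\frac{\pi^2}6D.\tag{7}$$

Divide the $N-1$ interferers into $M$ groups of sizes
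$$n_i=\Big\lfloor\frac{N-1+i}M\Big\rfloor,\qquad0\le i<M.$$
These sizes are positive and add up to $N-1$. The tagged packet is lost if every group covers its pattern. By Jensen's inequality,
$$e^{-E_N}\ge\mathbb E\prod_if_{n_i}(S_0)\ge\exp\Big(-\sum_iF_{n_i}\Big).$$
For each $i$, any given value of $n_i$ arises from at most $M$ values of $N$. So $\sum_NE_N\le M^2\sum_nF_n$, and (7) gives (6).

By (3), a single block of length $D$ has
$$\sum_{N>M}E_N\ge(D-1)\int_{(M+1)/(D-1)}^\infty g=(\zeta_M-o(1))D.$$
The last assertion follows from (2). ∎

*Remark 1:* Every long block contributes at least about $\zeta_M$ per slot to the sum, whatever its length. For $M=1$, all protocols that fill the frame with long blocks therefore nearly attain (6). The block lengths only decide which populations receive the reliability.

*Remark 2:* Shared randomness that selects $\mu$ does not escape (6), because $-\ln$ is convex.

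## 4 Optimal Protocols When $N$ Is Unknown

For a protocol and $\nu>0$, define
$$R(\nu):=\sum_{j:\,p_j>0}p_j\,g(\nu p_j).$$
The function $R$ is non-increasing, and
$$\int_0^\infty R(\nu)\,d\nu\le\zeta_MD,\qquad R(\nu)\le\kappa_MD/\nu.\tag{8}$$

We use Harris's inequality [15]: for increasing events in finitely many independent real random variables, the probability of the intersection is at least the product of the probabilities.

**Lemma 4.** *For every protocol, every $N>M$ and every $\delta\in(0,1)$,*
$$\big(1-e^{-\delta^2N/4}\big)\min\{E_N,\ \delta^2N/4\}\le R\big((1-\delta)N\big).$$

*Proof.* Let the number of interferers be Poisson with mean $\nu=(1-\delta)N$, and let $\varepsilon$ be the resulting loss probability. The numbers of interferers that draw the different patterns are independent. The event that slot $j$ carries at least $M$ interferers is increasing in these numbers, and has probability $e^{-g(\nu p_j)}$. The inequalities of Harris and Jensen give
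$$\varepsilon\ge\mathbb E\prod_{j\in S_0}e^{-g(\nu p_j)}\ge e^{-R(\nu)}.\tag{9}$$

Let $a:=\min\{E_N,\delta^2N/4\}$ and $T:=\mathbb P(\mathrm{Poi}(\nu)\ge N)$. Chernoff's bound gives $T\le e^{-\delta^2N/2}$. With fewer than $N$ interferers, the loss probability is at most $e^{-a}$. Hence
$$\varepsilon\le(1-T)e^{-a}+T\le e^{-a}(1+ae^aT)\le\exp\big(-a+ae^{-\delta^2N/4}\big).$$
Comparing this with (9) finishes the proof. ∎

*Remark 3:* By (8) and (9), if the number of interferers is Poisson with mean $\nu$, the integral of the exponent over $\nu$ is at most $\zeta_MD$. This holds for all $M$ and $D$.

The next theorem shows that one block protocol nearly matches any given protocol at all $N\gg\sqrt D$ simultaneously.

**Theorem 5.** *Fix $M$ and $\delta\in(0,1/2)$. There is a constant $C$ with the following property. For every $D$ and every protocol, some block protocol on at most $D$ slots has exponents $E'$ satisfying*
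$$E'_{N'}\ge(1-\delta)E_N-C\ln(2+D/N)$$
*whenever $N\ge C\sqrt D$ and $M<N'\le(1-2\delta)N$.*

*Proof.* Let $\nu=(1-\delta)N$. By (8), $R(\nu)\le2\kappa_MN/C^2$. For large $C$ this is less than $(1-\delta)\delta^2N/4$, and also $e^{-\delta^2N/4}\le\delta$. Lemma 4 then gives $(1-\delta)E_N\le R(\nu)$.

The slots with $p_j>\delta/2$ contribute at most $N^2g(\delta N/4)$ to $R(\nu)$. This is at most $1$ for large $C$. Discard these slots and those with $p_j=0$.

Sort the remaining slots by decreasing $p_j$. Lay intervals of lengths $p_j$ end to end, filling an interval $[0,w)$, and let $p(s)=p_j$ on the interval of slot $j$. Then $p$ is non-increasing, and
$$\int_0^w\frac{ds}{p(s)}\le D,\qquad R(\nu)\le1+\int_0^wg(\nu p(s))\,ds .$$

For each integer $i$ with $1\le i\le w-1$, take one block of length $L_i=\lfloor1/p(i)\rfloor$. This choice does not depend on $N$. Since $L_i\le\int_i^{i+1}ds/p(s)$, the blocks fit in $D$ slots.

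We have $L_i-1\ge(1-\delta)/p(i)$, so $N'/(L_i-1)\le\nu p(i)$. By (3), block $i$ adds to $E'_{N'}$ at least
$$g(\nu p(i))\ge\int_{i-1}^ig(\nu p(s))\,ds .$$

This accounts for all of $[0,w)$ except an interval of length $t\le2$. By (1) and Jensen's inequality, the integral over that interval is at most
$$tM\ln\Big(1+\frac{MD}{\nu t}\Big)\le2M\ln(1+MD/N).$$
Enlarging $C$ completes the proof. ∎

We now find the best guarantee over a range of populations. For integers $M<N_1<N_2\le D$, put
$$V:=\sup_\mu\ \min_{N_1\le N\le N_2}\frac{NE_N}D,\qquad K:=\ln\frac{N_2}{N_1}.$$
Recall that knowledge of $N$ allows $NE_N/D$ to approach the constant $\kappa_M$.

**Theorem 6.** *Fix $M$. Below, $o(1)$ refers to $K\to\infty$, uniformly in $N_1$, $N_2$ and $D$.*

1. *$V\le\pi^2M^2/(6K)$.*
2. *$V\ge(\zeta_M-o(1))/K$.*
3. *If $M=1$ or $N_1\ge\sqrt D$, then $V=(\zeta_M+o(1))/K$.*

*Proof.* Part 1 follows from Theorem 3 and $\sum_{N=N_1}^{N_2}1/N\ge K$.

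For part 2, fix a small $\delta>0$ and a large $B$. Put
$$A=(1-\delta)D/K,\qquad N_1'=\max\{N_1,K\},\qquad N_2'=\min\{N_2,D/K^2\}.$$
For each integer $i$ with $N_1'/B\le e^{i\delta}\le BN_2'$, use $\lceil\delta Ae^{-i\delta}\rceil$ blocks of length $\lceil e^{i\delta}\rceil+1$.

Both $e^{i\delta}$ and $\delta Ae^{-i\delta}$ tend to infinity uniformly in $i$. So each index uses $(1+o(1))\delta A$ slots. There are at most $1+(K+2\ln B)/\delta$ indices. The blocks therefore occupy at most $(1-\delta+o(1))D$ slots.

Let $N_1'\le N\le N_2'$ and $\lambda_i=Ne^{-i\delta}$. Every index with $\lambda_i\in[1/B,B]$ is in use. Since $g$ is decreasing, $\int_{\lambda_i}^{e^\delta\lambda_i}g\le(e^\delta-1)\lambda_ig(\lambda_i)$. By (3),
$$\frac{NE_N}D\ge\frac{1-\delta}K\sum_i\delta\lambda_ig(\lambda_i)\ge\frac{1-\delta}K\cdot\frac\delta{e^\delta-1}\int_{e^\delta/B}^Bg .\tag{10}$$

The remaining populations satisfy $N<K$ or $D/K^2<N\le D$. They lie in $O(\ln K)$ intervals $(m/2,m]$ with $m$ a power of two. For each such $m$, reserve $\lceil2e\zeta_MD/K\rceil$ slots in which every user transmits independently with probability $1/m$. These reserves take $o(D)$ slots in total, so they fit in the frame.

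For $N\in(m/2,m]$, each reserved slot independently delivers the tagged packet with probability at least
$$\frac1m\Big(1-\frac1m\Big)^{m-1}\ge\frac1{2eN}.$$
Thus $NE_N/D\ge\zeta_M/K$ for the remaining populations. Letting $\delta\to0$ and $B\to\infty$ in (10) proves part 2.

For $M=1$, part 3 follows from parts 1 and 2. Now suppose $N_1\ge\sqrt D$, so that $N_1\ge e^{K/2}$. Fix $\delta\in(0,1/2)$. Take any protocol, and let $v$ be the smaller of $2\zeta_M/K$ and $\min_{N_1\le N\le N_2}NE_N/D$.

For large $K$ and all $N$ in the range, $vD/N\le vN\le\delta^2N/4$. Hence the minimum in Lemma 4 is at least $vD/N$. Summing over $N$ and using (8), we get
$$(1-o(1))\,vDK\le\sum_{N\ge1}R((1-\delta)N)\le\frac{\zeta_MD}{1-\delta}.$$
In particular $v<2\zeta_M/K$ for large $K$, so $v$ equals the protocol's minimum. Letting $\delta\to0$ proves part 3. ∎

*Remark 4:* On the collision channel with $2\le N\le D$, the best possible guarantee for the loss probability is
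$$\exp\Big(-\Big(\frac{\pi^2}6+o(1)\Big)\frac D{N\ln D}\Big).$$
For $M\ge2$ and $M<N\le D$, the constant replacing $\pi^2/6$ lies between $\zeta_M$ and $2\zeta_M$. The upper bound follows from part 3 on the subrange $N\ge\sqrt D$.

## 5 Interference Cancellation and the Shortest Deadline

An SIC receiver stores the frame. While some slot contains between $1$ and $M$ undecoded packets, it decodes them and removes all their copies. Let $e^{-\tilde E_N}$ be the loss probability with this receiver.

Call a nonempty set of users *stopping* if no slot is used by between $1$ and $M$ of its members. No member of a stopping set can be the first one decoded. Conversely, the users left undecoded form a stopping set. So a packet is lost exactly when its user belongs to a stopping set. It follows that $\tilde E_N$ is non-increasing in $N$.

**Theorem 7.** *For all $M\ge1$ and $D\ge1$, every protocol satisfies*
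$$\sum_{N=M+1}^\infty\frac{\tilde E_N}N\le\Big(1+\frac{\pi^2}6\Big)MD .$$

*Proof.* Let $m=\lfloor N/(M+1)\rfloor$. Choose $M+1$ disjoint groups of $m$ users, one of which contains the tagged user. If all groups have the same union of patterns, their members form a stopping set. By Jensen's inequality,
$$e^{-\tilde E_N}\ge\sum_u\mathbb P(U_m=u)^{M+1}\ge e^{-MH(U_m)}.$$
Hence $\tilde E_N\le M\sum_jh(q_j^m)$.

Each $m\ge1$ arises from $M+1$ values of $N$, all at least $(M+1)m$. The sum in the theorem is therefore at most $M\sum_j\sum_mh(q_j^m)/m$. Lemma 2 completes the proof. ∎

Up to constants, the two laws and the throughput limit are the only constraints. Let $N_{\max}=2^JM$ with $J\ge1$, and fix targets $a_0\ge\dots\ge a_{J-1}\ge1$. Let $D^*$ be the shortest deadline for which one protocol has loss probability at most $e^{-a_i}$ for all $N\in(2^iM,2^{i+1}M]$ and all $0\le i<J$.

**Theorem 8.** *Let $W=\sum_i2^ia_i$ without SIC, and $W=\sum_ia_i$ with SIC. In both cases,*
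$$\frac{N_{\max}+W}{7M}\le D^*\le\frac{210\,(N_{\max}+W)}M .$$

*Proof.* Each slot decodes at most $M$ packets, so $(1-e^{-1})N_{\max}\le MD^*$. Without SIC, Theorem 3 gives $W\le\frac{\pi^2}6MD^*$. With SIC, the sum of $1/N$ over each range is at least $1/2$, so Theorem 7 gives $W\le(2+\frac{\pi^2}3)MD^*$. The lower bound follows.

For the upper bound without SIC, use $\lceil a_i/M\rceil$ blocks of length $L=15\cdot2^i$ for each $i$. If $N\le2^{i+1}M$, such a block fails with probability at most
$$\Big(\frac{eN}{ML}\Big)^M\le\Big(\frac{2e}{15}\Big)^M\le e^{-M}.$$
So the targets are met with at most $15(N_{\max}+W)/M$ slots.

With SIC, use $k_i$ blocks of length $L_i$ for each $i$, where
$$L_i=42\cdot2^i,\qquad k_i=J-i+2+\Big\lceil\frac{a_i}{2^iM}\Big\rceil .$$
Since $\sum_{l\ge1}(l+3)2^{-l}=5$, the total length is at most $(210N_{\max}+42W)/M$. All patterns are nonempty, so every stopping set has more than $M$ members.

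Consider $s$ given users, where $2^iM<s\le2^{i+1}M$. If they form a stopping set, they occupy at most $r=\lfloor s/(M+1)\rfloor$ slots of every block. Here $1\le r\le s/2$ and $r\le L_i/21$. In one block of length $L_i$, this has probability at most
$$\binom{L_i}r\Big(\frac r{L_i}\Big)^s\le e^r\Big(\frac r{L_i}\Big)^{s-r}\le\Big(\frac e{21}\Big)^{s/2}\le e^{-s}.$$

There are at most $(eN_{\max}/s)^s\le e^{s(J-i+1)}$ sets of size $s$. So a stopping set of this size exists with probability at most
$$e^{s(J-i+1-k_i)}\le e^{-s-a_i}.$$
If $N$ lies in range $l$, then $s\le N$ forces $i\le l$, and hence $a_i\ge a_l$. Summing over $s\ge2$ bounds the loss probability by $e^{-a_l}$. ∎

**Corollary 9.** *Suppose that $N$ is known and $2M\le N\le MD/840$. Then*
$$\frac{MD}{84\lceil\log_2(N/M)\rceil}\le\sup_\mu\tilde E_N\le\frac{6MD}{\ln(N/M)} .$$

*Proof.* For the upper bound, combine Theorem 7, the monotonicity of $\tilde E_N$, and
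$$\sum_{n=M+1}^N\frac1n\ge\ln\frac{N+1}{M+1}\ge\frac12\ln\frac NM .$$
For the lower bound, use the preceding construction with $J=\lceil\log_2(N/M)\rceil$ and $a_i=MD/(84J)$. Since $N_{\max}\le2N$, its length is at most $D/2+D/2$. ∎

*Remark 5:* The upper bound does not use the restriction $N\le MD/840$. For fixed $M$ and any fixed load $N/D$, no repetition scheme with SIC in our model has a loss probability that is exponentially small in $D$. This holds for every degree distribution and every way of placing the copies.

## 6 Runtime Estimation

We return to the receiver without SIC. Suppose now that every user learns, after each slot, whether that slot was idle. A transmitting user knows that it was not.

**Theorem 10.** *Fix $M$ and $\delta>0$. There is an $N_0$ such that, for every $D$, one scheme with idle-slot sensing achieves $E_N\ge(\kappa_M-\delta)D/N$ for all $N_0\le N\le D/N_0$.*

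*Proof.* Let $0<\eta<1/20$ and $C=(\kappa_M+1)/\eta^2$. For every power of two $m\in[N_0,2D/N_0]$, place $\lceil CD/m\rceil$ probing slots at the start of the frame. In each of these, every user transmits independently with probability $1-e^{-1/m}$. The slot is then idle with probability $e^{-N/m}$. Probing takes at most $4CD/N_0$ slots.

Let $y_m$ be the fraction of idle slots for $m$. All users find the least $m^*$ with $y_{m^*}\ge1/4$ and set $\hat N=-m^*\ln y_{m^*}$. They fill the rest of the frame with blocks of length $\lceil\hat N/\lambda^*\rceil+1$. If there is no such $m^*$, they stay silent.

Let $m_N$ be the power of two in $[N,2N)$. By Hoeffding's inequality, $|y_m-e^{-N/m}|\le\eta$ for all probed $m\le m_N$, except with probability at most
$$\sum_{l\ge0}2e^{-\eta^2C2^lD/N}\le4e^{-\kappa_MD/N}.$$

Outside this exceptional event, $y_{m_N}\ge e^{-1}-\eta>1/4$. So $m^*<2N$ and $e^{-N/m^*}\ge1/5$. It follows that $|\hat N-N|\le5\eta m^*\le10\eta N$. By (3), the blocks then give an exponent of at least
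$$\Big\lfloor\frac{(1-4C/N_0)D}{(1+10\eta)N/\lambda^*+2}\Big\rfloor\ g\Big(\frac{\lambda^*}{1-10\eta}\Big).$$

Choose first $\eta$ small and then $N_0$ large, so that this is at least $(\kappa_M-\delta/2)D/N$. The total loss probability is then at most $5e^{-(\kappa_M-\delta/2)D/N}$. Since $D/N\ge N_0$, the claim follows for large $N_0$. ∎

## 7 Conclusion

For anonymous users without feedback or listening, a frame of $D$ slots supplies a total reliability exponent of order $M^2D$. All possible populations must share it. Not knowing $N$ therefore costs a factor of order $\ln(N_2/N_1)$, however the patterns are designed. Sensing idle slots removes this cost for large $N$ and $D/N$, which shows why listening to the channel, as in [1], is worthwhile. With SIC, the exponent is of order at most $MD/\ln(N/M)$ for $N\ge2M$, even when $N$ is known.

Two constants remain undetermined. For $M\ge2$, we have not proved that $\pi^2M^2/6$ can be replaced by $\zeta_M$ in Theorem 3. This is why the exact constant in Theorem 6 requires $N_1\ge\sqrt D$ in that case. With SIC, our bounds agree only up to an absolute factor.
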